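\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{customass}[1]{\renewcommand\theassumption{#1}\assumption}{\endassumption}
\newcommand{\tr}{\operatorname{tr}}

\title{A Consistency Threshold for Fully Bayesian Inference on Volatility with Subordinated Brownian Jumps and Non-Gaussian Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In models without jumps, treating microstructure noise as Gaussian does no harm to likelihood inference on volatility. We show that this robustness is lost once the jumps enter the likelihood, and we locate the point at which it is lost. We study the exact marginal posterior of the volatility of a L\'evy process observed at high frequency over a fixed horizon. The jumps are modeled by a symmetric subordinated Brownian motion whose exponent is regularly varying with index $\alpha\in[0,2)$, and their intensity has a gamma prior. The i.i.d.\ noise is modeled as Gaussian, and the volatility and the noise variance range over compact intervals. Let $\rho$ be the ratio of the optimal sub-Gaussian variance proxy of the true noise to its variance. If $\rho>5/2+\alpha$, then for every gamma prior the integrated log likelihood is asymptotically \emph{convex} in the volatility. The posterior therefore cannot concentrate at any interior point, even when the jump model is correct. If $\rho<5/2+\alpha$ and the jump model is correct, the posterior is consistent for every gamma prior with a large enough rate. When the jump law is known exactly, the posterior is consistent if $\rho<9/2$, and inconsistent for every finite-variance noise that is not sub-Gaussian. In contrast, the normal limit of the purposely misspecified posterior, which ignores the jumps, requires only four moments of the noise.
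\end{abstract}

\textit{MSC 2020 subject classifications}: Primary 62M09; secondary 62F15, 62F35, 60G51.

\textit{Keywords and phrases}: posterior consistency, misspecification, L\'evy processes, infinite jump activity, microstructure noise, phase transition.

\section{Introduction}\label{sec:intro}

Asset prices jump, and prices recorded at high frequency are contaminated by microstructure noise. The simplest model with both features is
\begin{equation}\label{model}
Y_i=X_{i/n}+\varepsilon_i,\quad i=0,\dots,n,\qquad X_t=\theta^{1/2}W_t+J_t,
\end{equation}
where $W$ is a Wiener process, $J$ is an independent pure-jump L\'evy process, and the $\varepsilon_i$ are i.i.d. The parameter of interest is the variance $\theta$, which we call the volatility.

Without jumps, likelihood inference on $\theta$ is well understood. For Gaussian noise with variance $\sigma_\varepsilon^2$, the optimal rate is $n^{-1/4}$ and the optimal asymptotic variance is $8\sigma_\varepsilon\theta^{3/2}$ \cite{GJ}. Real noise is not Gaussian, but the Gaussian likelihood delivers the same rate and variance under moment conditions alone \cite{AMZ,Xiu}. This is the usual justification for the Gaussian noise assumption.

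With jumps, a fully Bayesian analysis specifies a law for $J$ and integrates it out, as in \cite{EJP,LWY}. Model-based methods that also allow for noise appear in \cite{DF,Bos}. Martin, Ouyang and Domagni \cite{Martin} proposed instead to omit the jumps from the likelihood, and then to correct the location and the spread of the resulting posterior. Wang, Figueroa-L\'opez and Kuffner \cite{WFK} proved a Bernstein--von Mises theorem for this purposely misspecified posterior under infinite jump activity and Gaussian noise. They regard it as a substitute for the exact marginal posterior, which is expensive to compute and requires the choice of a jump model.

In this paper we ask whether the exact posterior is a sound benchmark. We give it the correct jump model, and leave only the shape of the noise distribution misspecified. The answer depends on the noise through the number
\begin{equation}\label{rho}
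\rho=\sup_{t\neq0}\frac{2\log E e^{t\varepsilon_0}}{\sigma_\varepsilon^2t^2}\in[1,\infty],
\end{equation}
which equals $1$ for Gaussian noise and $\infty$ for Laplace or Student noise.

Our contributions are as follows. They concern symmetric subordinated Brownian jumps with a regularly varying exponent of index $\alpha\in[0,2)$, and compact ranges for $\theta$ and the noise variance. This class contains models of finite activity, of infinite activity and of infinite variation.

First, if $\rho>5/2+\alpha$ and the jump intensity has any gamma prior, the exact posterior of $\theta$ is inconsistent. The integrated log likelihood becomes convex in $\theta$. For instance, at the prior median the posterior density is asymptotically at most twice the prior density, whatever the true volatility is. Since $\alpha<2$, no jump model in the class escapes when $\rho\ge9/2$.

Second, the constant $5/2+\alpha$ cannot be lowered. Below it, the posterior based on the correct jump model is consistent for every gamma prior whose rate is large enough.

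Third, knowing the jump law does not remove the problem. In that case the posterior is consistent for $\rho<9/2$, and it is inconsistent whenever the noise is not sub-Gaussian. The purposely misspecified posterior has no such threshold: its normal limit persists when the noise has four moments. Thus there is a statistical reason to leave the jumps out of the likelihood, even when their law is known.

That outliers can be mistaken for jumps is an old observation. In finance it is discussed in \cite{DF,COP}. For change points, \cite{FR} prove that a penalized cost with an unbounded loss isolates a sufficiently extreme outlier in its own segment. Inconsistency of misspecified posteriors in regression is studied in \cite{GvO}. These works do not determine the effect on the posterior of the volatility, or its dependence on the jump activity. Our proofs borrow several ideas. The role of \eqref{rho} in the largest standardized increment of a random walk goes back to the Erd\H{o}s--R\'enyi law \cite{ER,Shao}. Fractional moments of likelihood ratios are a standard tool under misspecification \cite{KV}. Their combination with a change of measure on blocks comes from the theory of disordered systems \cite{DGLT}.

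The model and the assumptions are given in \S~\ref{sec:setup}, and the origin of the threshold is explained in \S~\ref{sec:heur}. The main theorems are stated in \S~\ref{sec:main}. The purposely misspecified posterior is treated in \S~\ref{sec:mis}, and \S~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Model setup}\label{sec:setup}

The data are $Y_i=X^*_{i/n}+\varepsilon_i$, $0\le i\le n$, where $X^*$ is a c\`adl\`ag process. Inference is based on the vector of increments $Z=(Y_k-Y_{k-1})_{1\le k\le n}$.

\begin{customass}{(N)}\label{N}
The $\varepsilon_i$ are i.i.d., with mean zero and variance $\sigma_\varepsilon^2\in(0,\infty)$.
\end{customass}

The statistician uses model \eqref{model} with independent $\mathcal N(0,\tau)$ noise and the following jumps.

\begin{customass}{(J)}\label{J}
$J_t=W'_{G_{\lambda t}}$, where $\lambda\ge0$ is an intensity parameter, $W'$ is a Wiener process, and $G$ is an independent driftless subordinator with L\'evy measure $\nu\ne0$. The Laplace exponent $\Psi(u)=\int(1-e^{-uv})\,\nu(dv)$ is regularly varying at infinity with index $\alpha/2$, where $0\le\alpha<2$.
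\end{customass}

\begin{remark}
The number $\alpha$ is the Blumenthal--Getoor index of $J$. Assumption \ref{J} covers the symmetric versions of the Merton and variance gamma models ($\alpha=0$), of the normal inverse Gaussian model ($\alpha=1$), and of the $\alpha$-stable and normal tempered stable models.
\end{remark}

Write $\eta=(\theta,\tau,\lambda)$, and let $\phi(\cdot\,;\Sigma)$ be the $\mathcal N(0,\Sigma)$ density. Let $A=A_n$ be the $n\times n$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. The exact likelihood of the working model is
\begin{equation}\label{lik}
p_\eta(Z)=E_v\,\phi(Z;\Sigma_v),\qquad \Sigma_v=\tau A+\operatorname{diag}(\theta/n+v_k),
\end{equation}
where $v_1,\dots,v_n$ are independent copies of $G_{\lambda/n}$.

\begin{customass}{(P)}\label{P}
Under the prior $\Pi$, the parameters $\theta,\tau,\lambda$ are independent. The volatility has a continuous positive density $\pi$ on $\Theta=[\underline\theta,\bar\theta]\subset(0,\infty)$. The variance $\tau$ either equals $\sigma_\varepsilon^2$, or has a continuous positive density on an interval $[\underline\tau,\bar\tau]\subset(0,\infty)$ with $\sigma_\varepsilon^2$ in its interior.
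\end{customass}

The intensity $\lambda$ will either be fixed or have a gamma prior, with density proportional to $\lambda^{a_0-1}e^{-b\lambda}$. We call $b>0$ the rate. The integrated likelihood and the exact marginal posterior density are
\[
\bar p_n(\theta)=\int p_{(\theta,\tau,\lambda)}(Z)\,\Pi(d\tau,d\lambda),\qquad
\pi(\theta\,|\,Z)=\frac{\bar p_n(\theta)\pi(\theta)}{\int_\Theta\bar p_n(t)\pi(t)\,dt}.
\]

\section{Comparison of finite and infinite jump activity}\label{sec:heur}

This section is heuristic and is not used in the proofs. Take $\sigma_\varepsilon=1$, and let $z=\lambda/n$ be the intensity per observation.

Among $m$ consecutive noise variables there is typically a short run whose average is so unusual that giving it its own level multiplies the Gaussian likelihood by about $m^{\rho}$. The working model can do this with one jump away from the current level and one jump back. The two jumps have probability about $z^2$. The second must also return to within $m^{-1/2}$ of the old level. Such a pair of spurious jumps is therefore profitable when $m^{\rho-1/2}z^2>1$.

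Raising the intensity has a price, because the model then predicts jumps that the data do not show. With finite activity, the price is one unit of log likelihood for every $m\approx1/z$ observations. With infinite activity it is higher. Over $m$ observations all jumps larger than $m^{-1/2}$ are visible, so one unit is lost as soon as $zm^{1+\alpha/2}\approx1$. At this value of $m$, profitability reads $\rho>5/2+\alpha$.

Above the threshold, the posterior thus drives $\lambda$ almost to order $n$. The information about $\theta$ comes from stretches of about $\sqrt n$ observations, and these are cut into much shorter pieces by the spurious jumps.

\section{Main theorems}\label{sec:main}

The first theorem does not require $X^*$ to follow the working model, but it applies in particular when it does.

\begin{thm}\label{thm:fail}
Let Assumptions \ref{N}, \ref{J} and \ref{P} hold, and let $X^*$ be any c\`adl\`ag process. Suppose that either
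\begin{enumerate}
\item[(a)] $\lambda$ has a gamma prior and $\rho>5/2+\alpha$, or
\item[(b)] $\lambda$ is fixed at a positive value and $\rho=\infty$.
\end{enumerate}
Then there are random convex functions $F_n$ on $\Theta$ such that $\sup_\Theta|\log\bar p_n-F_n|\to0$ in probability. Consequently, uniformly in $\theta\in(\underline\theta,\bar\theta)$,
\begin{equation}\label{flat}
\pi(\theta\,|\,Z)\le\frac{(1+o_P(1))\,\pi(\theta)}{\min\{\Pi([\underline\theta,\theta]),\,\Pi([\theta,\bar\theta])\}}.
\end{equation}
In particular, the posterior is not consistent at any interior point of $\Theta$.
\end{thm}

\begin{thm}\label{thm:cons}
Let Assumptions \ref{N}, \ref{J} and \ref{P} hold. Let $X^*$ be independent of the noise and follow the working model, with parameters $\theta^*\in(\underline\theta,\bar\theta)$ and $\lambda^*\ge0$. Suppose that either
\begin{enumerate}
\item[(a)] $\rho<5/2+\alpha$ and $\lambda$ has a gamma prior with rate $b\ge b_0$, where $b_0$ is a finite constant depending only on the noise law, on $\nu$, and on the ranges of $\theta$ and $\tau$, or
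\item[(b)] $\rho<9/2$ and $\lambda$ is fixed at $\lambda^*$.
\end{enumerate}
Then for every $\epsilon>0$ there is $c>0$ such that, with probability tending to one,
\[
\Pi\big(|\theta-\theta^*|>\epsilon\,\big|\,Z\big)\le e^{-c\sqrt n}.
\]
\end{thm}

Parts (a) of the two theorems give the threshold.

\begin{cor}
Let Assumptions \ref{N}, \ref{J} and \ref{P} hold, let $X^*$ be as in Theorem \ref{thm:cons}, and let $\rho\ne5/2+\alpha$. A gamma prior on $\lambda$ that makes the posterior of $\theta$ consistent exists if and only if $\rho<5/2+\alpha$.
\end{cor}

\begin{remark}\hfill
\begin{enumerate}
\item The mixture $0.95\,\mathcal N(0,1)+0.05\,\mathcal N(0,9)$ has $\rho=9/1.4>9/2$, so Theorem \ref{thm:fail}(a) applies to every jump model in the class. The mixture $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,4)$ has $\rho=4/1.3$. It lies above the threshold for variance gamma jumps, and below it for normal inverse Gaussian jumps.
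\item Heavy tails are not needed. If the noise equals $\pm1$ with probability $p/2$ each and is zero otherwise, then $\rho\ge1/(2p\log(2/p))$. This exceeds $5$ for $p=0.02$.
\item The laws with $\rho>9/2$ form an open and dense set, for the quadratic Wasserstein distance, among those allowed by \ref{N}. Indeed, $\rho$ is lower semicontinuous by Fatou's lemma, and any small Laplace contamination makes it infinite.
\item A nonparametric prior on the jump law need not help. The proof of Theorem \ref{thm:fail}(a) uses $\nu$ only through an upper bound on $\Psi$ and a lower bound on $\nu([v_0,v_1])$, for one interval $[v_0,v_1]\subset(0,\infty)$. Moreover, $\Psi(u)\le u\Psi(1)$ for $u\ge1$. For $\rho>9/2$, the conclusion therefore holds with any independent prior on $\nu$ under which $\Psi(1)$ and $1/\nu([v_0,v_1])$ are bounded.
\end{enumerate}
\end{remark}

\section{The purposely misspecified posterior}\label{sec:mis}

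Following \cite{WFK}, omit the jumps and put
\[
\tilde l_n(\theta)=\log\phi\big(Z;\hat\tau A+(\theta/n)I\big),\qquad \hat\tau=|Z|^2/(2n).
\]
Let $\tilde\theta_n$ maximize $\tilde l_n$ on $\Theta$. Let $\Pi_n$ have density proportional to $\pi\exp(\tilde l_n/\kappa_n)$, where the temperature $\kappa_n$ converges in probability to a random variable $\kappa\in(0,\infty)$. The next result removes the Gaussian noise assumption from \cite[Theorem 6.2]{WFK}, for compact $\Theta$. It is to be expected in view of \cite{AMZ,Xiu}, and we include it for contrast.

\begin{prop}\label{prop:mis}
Let \ref{N} hold with $E\varepsilon_0^4<\infty$, and let $\pi$ be as in \ref{P}. Let $X^*$ be any L\'evy process independent of the noise, and let $\theta^\dagger$ be its quadratic variation on $[0,1]$. On the event $\{\underline\theta<\theta^\dagger<\bar\theta\}$, we have $\tilde\theta_n\to\theta^\dagger$ and
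\[
TV\Big(\Pi_n,\ \mathcal N\big(\tilde\theta_n,\,8\kappa\sigma_\varepsilon\theta^{\dagger3/2}n^{-1/2}\big)\Big)\to0
\]
in probability, where $TV$ is the total variation distance.
\end{prop}

The correction of \cite[\S~7]{WFK} consists of a shift and a choice of $\kappa_n$, so it applies unchanged. On the event above, it produces a posterior that merges with the normal approximation of any given jump-robust estimator having a feasible central limit theorem at rate $n^{-1/4}$.

\section{Conclusion}\label{sec:concl}

For the models considered here, integrating out the jumps makes inference on volatility sensitive to the shape of the noise. With a gamma prior on the intensity, consistency is attainable below $\rho=5/2+\alpha$ and impossible above it. A more active jump model tolerates a larger departure from normality, but none tolerates Student or Laplace noise. The purposely misspecified posterior of \cite{Martin,WFK} is free of this defect.

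We have not treated the critical value $\rho=5/2+\alpha$, gamma priors with rate below $b_0$ when $\rho<5/2+\alpha$, or the range $9/2\le\rho<\infty$ with known intensity. Theorem \ref{thm:cons} gives consistency only. It does not assert that the exact credible intervals have the right coverage.

\appendix

\section{Preliminary lemmas}\label{app:prelim}

By rescaling, we assume $\sigma_\varepsilon=1$ throughout. We write $z=\lambda/n$, $S_I=\sum_{i\in I}\varepsilon_i$, $\Lambda(t)=\log Ee^{t\varepsilon_0}$ and
\[
g_n(\tau)=\prod_{i=0}^n\phi(\varepsilon_i;\tau).
\]
The letters $c,C$ denote positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one. Fix $0<v_0<v_1$ with $\nu_0:=\nu([v_0,v_1])>0$.

We use the following standard facts. First,
\begin{equation}\label{var}
Z'\Sigma_v^{-1}Z=\min_{x\in\mathbb R^{n+1}}\Big\{\frac1\tau\sum_{i=0}^n(Y_i-x_i)^2+\sum_{k=1}^n\frac{(x_k-x_{k-1})^2}{\theta/n+v_k}\Big\},
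\end{equation}
and $Z'A^{-1}Z$ is the sum of squared deviations of the $Y_i$ from their mean. Second,
\begin{equation}\label{mono}
\phi(Z;\Sigma')\ge(\det\Sigma/\det\Sigma')^{1/2}\phi(Z;\Sigma)\quad\text{if }0\prec\Sigma\preceq\Sigma'.
\end{equation}
Third, $\det A_r=r+1$ and the diagonal entries of $A_r^{-1}$ are at most $r$. Hence $p_\eta\le(2\pi\tau)^{-n/2}$ and, for diagonal $V\succeq0$,
\begin{equation}\label{small}
V\preceq(r\tr V)A_r,\qquad\det(A_r+V)\le(r+1)e^{r\tr V}.
\end{equation}
Finally, Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks.

\begin{lem}\label{lem:grid}
If each coordinate of $\eta'-\eta$ lies in $[0,1/n]$, then $p_\eta\le Cp_{\eta'}$.
\end{lem}

\begin{proof}
The increase in $\theta$ and $\tau$ replaces $\Sigma_v$ by a matrix between $\Sigma_v$ and $(1+C/n)\Sigma_v$, so \eqref{mono} applies. The increase in $\lambda$ adds an independent vector $w$ to $v$. This multiplies the determinant by at most $\exp(n\sum w_k/\underline\theta)$, and $E\exp(-n\sum w_k/(2\underline\theta))\ge\exp(-\Psi(n/(2\underline\theta))/n)\ge c$.
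\end{proof}

\begin{lem}\label{lem:pulse}
Let $0<\rho'<\rho$. There is $a\ne0$ with the following property. Put $l=\lceil2\rho'a^{-2}\log B\rceil$, and call an interval $I$ of $l$ indices a \emph{pulse} if $aS_I\ge a^2l$. Then the probability $\varpi_B$ that $\{3,\dots,B-2\}$ contains a pulse tends to one as $B\to\infty$.
\end{lem}

\begin{proof}
Let $\Lambda^*$ be the Legendre transform of $\Lambda$. If $\Lambda^*(a)\ge a^2/(2\rho')$ for all $a$, convex duality gives $\Lambda(t)\le\rho't^2/2$ for all $t$, which is false. So $u:=2\rho'a^{-2}\Lambda^*(a)<1$ for some $a\neq0$. Cram\'er's theorem, which needs no exponential moments \cite[Corollary 2.2.19]{DZ}, states that $l^{-1}\log P(aS_I\ge a^2l)\to-\Lambda^*(a)$. A given interval is thus a pulse with probability $B^{-u+o(1)}$, and there are $B^{1-o(1)}$ disjoint candidates.
\end{proof}

\section{Proof of Theorem \ref{thm:fail}}

\subsection{The posterior selects a large intensity}

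\begin{lem}\label{lem:gain}
In case (a), there is $c>0$ such that $\inf_\Theta\bar p_n\ge e^{cn}g_n(1)$ w.h.p.
\end{lem}

\begin{proof}
Choose $\alpha'>\alpha$ and $\rho'$ with $5/2+\alpha'<\rho'<\rho$. Let $B$ be a large fixed integer, and take $\tau=1$ and $z=B^{-1-\alpha'/2}$. Until the last line of the proof, $c$ and $C$ do not depend on $B$.

Split $\{1,\dots,n\}$ into blocks of length $B$ and a shorter remainder. In each complete block select two indices $k$ and $k+l$. Choose them so that $\{k,\dots,k+l-1\}$ is a pulse whenever the block contains one as in Lemma \ref{lem:pulse}. Restrict the expectation in \eqref{lik} to the event that $v_k\in[v_0,v_1+1]$ at the selected indices, while the other $v_k$ sum to at most $1/B$ in each block and in the remainder. We have $P(v_0\le v_k\le v_1+1)\ge cz$, and $E(1-e^{-BG_{zB}})\le zB\Psi(B)\to0$ as $B\to\infty$. The event therefore has probability at least $c(cz^2)^{n/B}$.

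Apply Fischer's inequality to the selected indices and to the runs between them. These runs have lengths $l-1$ and at most $2B$, alternately. By \eqref{small}, $\det\Sigma_v\le CB(ClB)^{n/B}$ for large $n$.

Let $\tilde X$ be the step sequence that moves only at the selected indices and agrees with $X^*_{i/n}$ there and at $i=0$. Since $X^*$ is c\`adl\`ag and $B$ is fixed, both $\sum(X^*_{i/n}-\tilde X_i)^2$ and $\sum(\tilde X_k-\tilde X_{k-1})^2$ are $o(n)$. In \eqref{var}, take $x=\tilde X+a$ on the selected pulses and $x=\tilde X$ elsewhere. Each pulse lowers the sum of squared errors by $2aS_I-a^2l\ge2\rho'\log B$. Hence
\[
Z'\Sigma_v^{-1}Z\le\sum_i\varepsilon_i^2-\frac nB\big(2\varpi_B\rho'\log B-C\big)+o_P(n).
\]
Together these bounds give, uniformly in $\theta$,
\[
\log\frac{p_{(\theta,1,zn)}(Z)}{g_n(1)}\ge\frac nB\Big\{\Big(\varpi_B\rho'-\frac52-\alpha'\Big)\log B-\frac12\log l-C\Big\}-o_P(n).
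\]
For large $B$, the expression in braces exceeds $3$ and $bz\le1/B$. The set $[1,1+1/n]\times[zn,zn+1/n]$ of values of $(\tau,\lambda)$ has prior mass $\exp(-bzn+O(\log n))$. Lemma \ref{lem:grid} now gives the claim with $c=1/B$.
\end{proof}

\begin{lem}\label{lem:nogain}
We have $\log\big(p_\eta(Z)/g_n(1)\big)\le o_P(n)$, uniformly over $\eta$ with $\lambda\le n^{29/30}$.
\end{lem}

\begin{proof}
Fix $B$ and $\epsilon>0$, and split the observations into blocks $H$ of length $B$. Call a block calm if its $B-1$ inner variables $v_k$ sum to at most $\epsilon/B$. A block is calm with probability $1-o(1)$, uniformly in $\lambda\le n^{29/30}$. The probability that more than $\epsilon n/B$ blocks are not calm thus decays faster than any exponential in $n$. Since $\phi(Z;\Sigma_v)\le(2\pi\tau)^{-n/2}$, this event can be discarded.

By \eqref{small}, the terms of \eqref{var} inside a calm block sum to at least $(\tau+2\epsilon)^{-1}\sum_H(Y_i-\bar Y_H)^2$, where $\bar Y_H$ is the block mean. The total of $\sum_H(Y_i-\bar Y_H)^2$ over all blocks is $n(1-1/B)+o_P(n)$. Since $\varepsilon_0^2$ is integrable, any $\epsilon n/B$ blocks contribute at most $n\varsigma(\epsilon)+o_P(n)$, where $\varsigma(\epsilon)\to0$ as $\epsilon\to0$. So for any $\epsilon'>0$, suitable $B$ and $\epsilon$ give, w.h.p.\ and uniformly,
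\[
\log p_\eta(Z)\le-\tfrac n2\big(\log(2\pi\tau)+1/\tau-\epsilon'\big)\le-\tfrac n2\big(\log(2\pi)+1-\epsilon'\big).
\]
Finally, $\log g_n(1)=-\frac n2(\log(2\pi)+1)+o_P(n)$.
\end{proof}

\subsection{The posterior places jumps everywhere}

Let $M=\lfloor n^{1/10}\rfloor$, and split $\{1,\dots,n\}$ into windows of lengths between $M$ and $2M$. A window is \emph{quiet} if its $v_k$ sum to less than $M^{-2}$. The vector $v$ is \emph{dense} if no window is quiet.

\begin{lem}\label{lem:dense}
The inequality $E_v[\phi(Z;\Sigma_v);\,v\text{ not dense}]\le p_\eta(Z)/n$ holds for all $\theta$ and $\tau$:
\begin{enumerate}
\item[(a)] for all $Z$ and all $\lambda\ge n^{29/30}$, when $n$ is large;
\item[(b)] w.h.p., if $\lambda>0$ is fixed and $\rho=\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a window $\mathcal W$. The jumps of $G$ with size in $[v_0,v_1]$ contribute a Poisson$(z\nu_0)$ number of terms to each $v_k$, independently of the other jumps. For large $n$, a quiet window contains none of them. Compare this with the configurations having exactly one such jump at each index of a set $\mathcal S\subset\mathcal W$, and none elsewhere in $\mathcal W$. We obtain
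\begin{equation}\label{insert}
p_\eta(Z)\ge E_v[\phi(Z;\Sigma_v);\,\mathcal W\text{ quiet}]\ \sum_{\mathcal S\subset\mathcal W}(z\nu_0)^{|\mathcal S|}\inf_{v,w}\frac{\phi(Z;\Sigma_{v+w})}{\phi(Z;\Sigma_v)}.
\end{equation}
The infimum is over $v$ for which $\mathcal W$ is quiet, and over $w$ with $w_k\in[v_0,v_1]$ on $\mathcal S$ and $w_k=0$ elsewhere. It suffices to show that the sum is at least $n^2$.

(a) Take $r\asymp n^{1/60}$ adjacent subwindows of length $B=\lfloor n^{1/12}\rfloor$, and let $\mathcal S$ contain one index from each. Since $\Sigma_v\succeq\tau A$, Fischer's inequality gives
\[
\frac{\det\Sigma_{v+w}}{\det\Sigma_v}\le\frac{\det(A+\operatorname{diag}(w)/\tau)}{\det A}\le(n+1)(CB)^r.
\]
There are $B^r$ such sets. By \eqref{mono}, the sum is at least $(n+1)^{-1/2}(cz\sqrt B)^r$. This suffices because $z\sqrt B\ge cn^{1/120}$.

(b) Apply Lemma \ref{lem:pulse} with a large $\rho'$ and $B=\lfloor\sqrt M\rfloor$. Each window contains $B$ disjoint blocks $H$ of length $B$. With probability tending to one, a given block contains a pulse $I$ placed as in that lemma, and satisfies $\sum_H\varepsilon_i^2\le2B$ and $|S_H|\le|a|B/8$. By Hoeffding's inequality, w.h.p.\ at least $B/2$ blocks in every window do so. The oscillation of $X^*$ exceeds $|a|/8$ on only $O_P(1)$ blocks. So w.h.p.\ every window contains a block $H$ with
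\[
R:=\sum_H(Y_i-\bar Y_H)^2\le CB,\qquad 2a\sum_I(Y_i-\bar Y_H)-a^2l\ge\rho'\log B.
\]

Let $\mathcal W$ be quiet, and let $x$ attain the minimum in \eqref{var}. Let $\omega$ be the oscillation of $x$ on $H$, and $d=\max_H|x_i-\bar Y_H|$. The variances $\theta/n+v_k$ inside $H$ sum to at most $2B^{-4}$. For large $n$, the terms of \eqref{var} inside $H$ therefore sum to at least
\[
\tau^{-1}\big(R+B(d^2/2-\omega^2)-2\sqrt{RB}\,\omega\big)+B^4\omega^2/2\ \ge\ \tau^{-1}(R+Bd^2/2)-1.
\]
Replace $x$ by $\bar Y_H+a1_I$ on $H$, except at the two endpoints of $H$. The new sequence moves inside $H$ only on a set $\mathcal S$ of four indices, which does not depend on $v$. With $v+w$ in place of $v$, its terms inside $H$ sum to at most
\[
\tau^{-1}\big(R-\rho'\log B+4\sqrt R\,d+2d^2\big)+2(d^2+a^2)/v_0.
\]
Thus $Z'\Sigma_{v+w}^{-1}Z\le Z'\Sigma_v^{-1}Z-(\rho'/\tau)\log B+C$. The determinant grows by a factor of at most $(1+nv_1/\underline\theta)^4$. The term of $\mathcal S$ in \eqref{insert} is therefore at least $cn^{-6}B^{\rho'/(2\tau)}$. This exceeds $n^2$ if $\rho'$ is large enough.
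\end{proof}

\subsection{Convexity}

Let $v$ be dense and $u\in\mathbb R^n$. On each window,
\[
\max u_k^2\le2\min u_k^2+4M\sum(u_{k+1}-u_k)^2,\qquad \min u_k^2\le M^2\sum v_ku_k^2.
\]
Summing over the windows gives $|u|^2\le CM^3u'\Sigma_vu$. Since $|Z|^2=O_P(n)$,
\[
\frac{\partial^2}{\partial\theta^2}\log\phi(Z;\Sigma_v)=\frac{\tr\Sigma_v^{-2}}{2n^2}-\frac{Z'\Sigma_v^{-3}Z}{n^2}\ge-\epsilon_n,\qquad \epsilon_n:=\frac{CM^9|Z|^2}{n^2}=O_P(n^{-1/10}).
\]
So $\theta\mapsto e^{\epsilon_n\theta^2/2}\phi(Z;\Sigma_v)$ is log-convex. Integrate this function over dense $v$ and over the prior of $(\tau,\lambda)$, restricted to $\lambda\ge n^{29/30}$ in case (a). The mixing measure does not depend on $\theta$. By H\"older's inequality, the result is $e^{F_n}$ with $F_n$ convex. Lemma \ref{lem:dense}, together with Lemmas \ref{lem:gain} and \ref{lem:nogain} in case (a), shows that $\log\bar p_n-F_n\to0$ uniformly, in probability.

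By convexity, $F_n\ge F_n(\theta)$ on at least one of $[\underline\theta,\theta]$ and $[\theta,\bar\theta]$. Restricting the normalizing integral of the posterior to that interval gives \eqref{flat}.\qed

\section{Proof of Theorem \ref{thm:cons}}

Put $\bar\alpha=\alpha$ in case (a) and $\bar\alpha=2$ in case (b), where we only consider $\lambda=\lambda^*$. Fix $\bar\rho$ with
\[
\max(\rho,2)<\bar\rho<5/2+\bar\alpha.
\]
Since $\Lambda(t)\le\rho t^2/2$, integrating $t$ against a Gaussian law gives
\begin{equation}\label{subg}
E\exp\Big(\frac{uS_I^2}{2\rho|I|}\Big)\le(1-u)^{-1/2},\qquad0\le u<1.
\end{equation}

\subsection{Blocks and pieces}

Integrating out an initial level, we can write $p_\eta(Z)=g_n(\tau)L_\eta$, where
\[
L_\eta=\int_{\mathbb R}E_X\,e^{\Phi_{[0,n]}(h)}\,dh_0,\qquad h_i=h_0+X_{i/n}-X^*_{i/n},\qquad \Phi_I(h)=\frac1\tau\sum_{i\in I}\Big(h_i\varepsilon_i-\frac{h_i^2}2\Big).
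\]
Here $X$ follows the working model, independently of the data. A \emph{block ratio} of length $M$ is a variable $L=E_{h_0,X}\,e^{\Phi_{[1,M]}(h)}$, where $h_0$ is independent with an arbitrary probability law. It is a function of $X^*$ and the noise.

Split $\{1,\dots,n\}$ into blocks. By the Markov property of $X$, the ratio $L_\eta$ is $\sqrt{2\pi\tau}\,e^{\varepsilon_0^2/(2\tau)}$ times one factor for each block. Given the past of $(X^*,\varepsilon)$, each factor is distributed as a block ratio, in which the law of $h_0$ is the current filtering distribution. With $\|L\|_s=(EL^s)^{1/s}$, successive conditioning gives, for small $s>0$,
\begin{equation}\label{prod}
\|L_\eta\|_s\le C\prod_{\text{blocks}}\ \sup_{\text{law of }h_0}\|L\|_s.
\end{equation}

For small $z$, let $m$ be the largest integer such that
\[
m\le\sqrt n\quad\text{and}\quad zm\Psi(m)\le1.
\]
Then $m\to\infty$ as $n\to\infty$ and $z\to0$. Up to the end of \S~\ref{app:sep}, all estimates are for large $m$, and they are uniform in $\theta,\theta^*\in\Theta$, in $\lambda^*\le\log n$ and in the law of $h_0$. Let $\delta>0$ be a small constant, and put
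\[
\zeta=m^{-2\delta},\qquad q=m^{-1-\bar\alpha/2+8\delta}.
\]

Under the joint law of $(X,X^*)$, the sequence $h$ is a random walk, which we extend indefinitely. Its steps are $\mathcal N(0,V)$, with $V$ distributed as $(\theta+\theta^*)/n+G_{(\lambda+\lambda^*)/n}$. Note that $\lambda^*m\Psi(m)/n\to0$. The definition of $m$ and regular variation give
\[
E\min(1,mV)\le C/m,\qquad E\min(1,V)\le Cm^{-1-\bar\alpha/2+\delta}.
\]
Put $t_1=1$, $x_j=h_{t_j}$ and $t_{j+1}=\min\{i>t_j:|h_i-x_j|>m^{-1/2}\}$. The nonempty sets $I_j=[t_j,t_{j+1})\cap[1,M]$, $1\le j\le N$, are the \emph{pieces} of $h$, and $x_j$ is the \emph{level} of $I_j$. The pairs $(T_j,d_j)=(t_{j+1}-t_j,\,x_{j+1}-x_j)$ are i.i.d. For all $l$ and all $|w|\ge\zeta/3$,
\begin{equation}\label{walk}
P(T_j\le l)\le Cl/m,\qquad P(T_j=l,\,|d_j|\ge\zeta/3)\le q,\qquad P(T_j=l,\,d_j\in dw)\le q\,dw.
\end{equation}
The first bound is Kolmogorov's inequality, applied conditionally on the variances. In the other two, the last step must exceed $\zeta/4$ in absolute value. On that range, the mass and the density of $\mathcal N(0,V)$ are at most $C\zeta^{-3}\min(1,V)$.

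For a piece $I$ with level $x$, put $R_I=\tau^{-1}\sum_I(h_i-x)\varepsilon_i$. Let $0<\epsilon<1/2$. From $h_i^2\ge(1-\epsilon)x^2-1/(\epsilon m)$ we get
\begin{equation}\label{piece}
\Phi_I(h)\le\frac{S_I^2}{2\tau(1-2\epsilon)|I|}+R_I-\frac{\epsilon|I|x^2}{2\tau}+\frac{|I|}{2\tau\epsilon m},\qquad E_\varepsilon e^{tR_I}\le e^{Ct^2|I|/m}.
\end{equation}
Here $E_\varepsilon$ integrates over the noise only. We begin with a crude bound, valid for every $\tau$.

\begin{lem}\label{lem:crude}
There are $s,c_1>0$, not depending on $\delta$, such that $\log\|L_\eta\|_s\le nm^{-c_1}$.
\end{lem}

\begin{proof}
Use blocks of lengths between $B$ and $2B$, where $B=\lfloor m^{2c_1}\rfloor$. Let $\mathcal E'$ be the maximum of $\sum\{S_I^2/(4\rho|I|)-2\log(2B)\}$ over families of disjoint intervals in the block. Bounding the maximum of the exponentials by their sum and using \eqref{subg}, we get $Ee^{\mathcal E'}\le C$. By \eqref{piece},
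\[
\Phi_{[1,M]}\le C\mathcal E'+CN\log B+\sum_jR_{I_j}.
\]
By \eqref{walk}, $P(N>k)\le(CB/m)^k$. If $c_1$ is small, it follows that $E[e^{-C\mathcal E'}L]\le EB^{C'N}\le2B^{C'}$. H\"older's inequality gives $\|L\|_s\le B^C$ for small $s$. Now apply \eqref{prod}.
\end{proof}

We require $4\delta<\min(c_1,1)$. The next proof imposes a further upper bound on $\delta$, which depends only on $\bar\rho$ and $\bar\alpha$.

\subsection{Comparison with Gaussian noise on one block}

Fix positive integers $K$ and $k_0$. For a sequence $y$, define $\bar y\in\mathbb R^{Kk_0}$ by
\[
\bar y_k=m^{-1/2}\sum_{(k-1)m/k_0<i\le km/k_0}y_i.
\]
Let $U$ be this vector for $y_i=\sqrt{\theta^*}\,W^*_{i/n}$, where $W^*$ is the Wiener process of $X^*$. Let $\xi\sim\mathcal N(0,I/k_0)$ be independent of everything else, and put $\bar Y'=\overline{h_0+X}+\xi$. Then $\bar Y'$ is independent of $U$. The following lemma is the only place where the bound $\bar\rho<5/2+\bar\alpha$ is used.

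\begin{lem}\label{lem:block}
Let $Km\le M\le2Km$ and $|\tau-1|\le\zeta$. Every block ratio of length $M$ satisfies $L\le e^{\mathcal E}\tilde L$, where $Ee^{\mathcal E/\bar\rho}\to1$ and, for every fixed bounded Lipschitz function $\chi\ge0$,
\[
E[\tilde L\,\chi(U,\bar Y)]\le E\chi(U,\bar Y')+o(1).
\]
\end{lem}

\begin{proof}
Constants may depend on $K$, $k_0$ and $\chi$. Call an interval \emph{short} if its length is at most $m^{5\delta}$, and \emph{long} otherwise. A long piece is \emph{costly} if $|I_j|x_j^2>m^\delta$. A maximal run of consecutive short pieces is a \emph{burst} if one of its levels exceeds $2\zeta$ in absolute value. The pieces that are neither costly nor in a burst are \emph{ordinary}. A long ordinary piece has $|x_j|\le\zeta$. On every ordinary piece, $|h_i|\le3\zeta$ and $\sum h_i^2\le Cm^\delta$. Since $\Lambda(h_i/\tau)-h_i^2/(2\tau)=O(\zeta h_i^2)$ there,
\begin{equation}\label{ord}
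E_\varepsilon e^{\Phi_I(h)}\le\exp(Cm^{-\delta})\quad\text{for every ordinary piece }I.
\end{equation}

\emph{Step 1: truncation.} Choose $\epsilon>0$ with $\rho<(1-3\epsilon)\bar\rho$, and put $\gamma_I=S_I^2/(2(1-3\epsilon)|I|)$. By \eqref{subg}, \eqref{piece} and H\"older's inequality, every piece satisfies
\begin{equation}\label{gam}
\Phi_I\le\gamma_I+R_I-c|I|x^2+C,\qquad E_\varepsilon e^{\gamma_I/\bar\rho+R_I}\le C,
\end{equation}
and $Ee^{\gamma_I/\bar\rho}\le C$ for every interval.

A \emph{pattern} $\mathcal P$ is either one long interval or a sequence of $r\ge1$ adjacent short intervals in $[1,M]$. Its \emph{cap} is
\[
u_{\mathcal P}=3\bar\rho\log m\qquad\text{or}\qquad u_{\mathcal P}=\bar\rho\,(\log D+6\delta r\log m),
\]
respectively. Here $D-1$ is the smaller of the numbers of indices to the left and to the right of $\mathcal P$. Put $\gamma_{\mathcal P}=\sum_{I\in\mathcal P}\gamma_I$. Then
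\[
\sum_{\mathcal P}Ee^{(\gamma_{\mathcal P}-u_{\mathcal P})/\bar\rho}\le CM^2m^{-3}+C\log M\sum_{r\ge1}(Cm^{-\delta})^r=o(1).
\]
Let $\mathcal E\ge0$ be the maximum of $\sum(\gamma_{\mathcal P}-u_{\mathcal P})$ over families of disjoint patterns. It depends on the noise only. Disjoint patterns involve independent noise variables, so $1\le Ee^{\mathcal E/\bar\rho}\le e^{o(1)}$.

The costly pieces and the bursts of $h$ are disjoint patterns. Summing over them, define
\[
\tilde\Phi(h)=\sum_{I\text{ ordinary}}\Phi_I+\sum_{\mathcal P}\Big\{\min(\gamma_{\mathcal P},u_{\mathcal P})+\sum_{I_j\in\mathcal P}\big(R_{I_j}-c|I_j|x_j^2+C\big)\Big\},
\]
with the constants of \eqref{gam}. Put $\tilde L=E_{h_0,X}\,e^{\tilde\Phi(h)}$. Then $L\le e^{\mathcal E}\tilde L$. Using $\min(\gamma,u)\le\gamma/\bar\rho+(1-1/\bar\rho)u$ and $\bar\rho-1<7/2$, we obtain
\begin{equation}\label{weight}
E_\varepsilon e^{\tilde\Phi(h)}\le C^N\prod_{\text{costly pieces}}e^{-cm^\delta}\prod_{\text{bursts}}D^{\bar\rho-1}m^{21\delta r},
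\end{equation}
where $r$ is the number of pieces in the burst.

\emph{Step 2: paths with a burst or a costly piece.} We show that the expectation of \eqref{weight} over these paths is $O(m^{-c})$.

Call a burst \emph{inner} if it lies between two ordinary pieces, which are necessarily long. Only inner bursts need to keep the factor $D^{\bar\rho-1}$. Indeed, a burst at an end of the block has $D=1$. A costly piece can absorb any fixed power of $m$ from each of its two neighbors.

Describe a path by the word that lists, in order, its ordinary pieces, its costly pieces, and its bursts with their sizes $r$. Let $\beta\ge1$ be a large constant, and insert the factor
\[
e^{2\beta K}\prod_{j<N}e^{-\beta T_j/m}\ge1.
\]
For a fixed word, integrate over the pairs $(T_j,d_j)$, $j<N$, from the last to the first. By \eqref{walk}, the following bounds hold, with $C$ independent of $\beta$.
\begin{itemize}
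\item The integral over one pair is at most $C/\beta$. It is at most $Cm^{5\delta-1}$ if the piece is short.
\item If we require a \emph{large exit}, $|d_j|\ge\zeta/3$, both bounds can be multiplied by $mq=m^{-\bar\alpha/2+8\delta}$.
\item If the piece is long and ordinary, then $T_j\le m^\delta/x_j^2$. The first bound, with or without a large exit, can then be multiplied by $\beta\upsilon(x_j)$, where $\upsilon(x)=\min(1,m^{\delta-1}/x^2)$.
\end{itemize}
We now collect the factors that belong to each burst.

(i) An inner burst with $r\ge4$ contributes at most $m^{\bar\rho-1-r+O(\delta r)}$.

(ii) In an inner burst with $r\le3$, the absolute level goes from at most $\zeta$ to more than $2\zeta$ and back. So there are at least two large exits among those of its pieces and of the preceding piece. Different bursts use different exits. For $r=2,3$, the contribution is at most $m^{\bar\rho-1-r-\bar\alpha+O(\delta)}$.

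(iii) Suppose that an inner burst consists of one piece $I_j$. Then $d_{j-1}$ and $d_j$ are both large exits. We integrate over $d_j$ using the density bound in \eqref{walk}. If $j+1<N$, this gains the factor $\beta\int\upsilon=4\beta m^{(\delta-1)/2}$, which reduces $D^{\bar\rho-1}$ to $O(m^{\bar\rho-3/2+\delta})$. If $j+1=N$, then $|I_N|$ is determined by $t_N$, and we have $D\le2|I_N|$ and $|x_N|\le m^{\delta/2}|I_N|^{-1/2}$. This gives the same reduction, because $\bar\rho>3/2$. In both cases the contribution is at most
\[
m^{\bar\rho-3/2}\cdot m^{-1}\cdot m^{-\bar\alpha}\cdot m^{O(\delta)}=m^{\bar\rho-5/2-\bar\alpha+O(\delta)}.
\]

(iv) A burst that is not inner contributes at most $m^{-r/2+O(\delta r)}$, unless it consists of $I_N$ alone. In that case, if $I_{N-1}$ is costly, it pays for the burst. Otherwise $I_{N-1}$ has a large exit at one of $m^{5\delta}$ prescribed times, and its integral is at most $m^{5\delta}q\le m^{-1+13\delta}$. This pays for the factor $m^{21\delta}$, and also for the factor $m^{-1/2}$ that (iii) might have drawn from $I_{N-1}$. A factor $m^{-1/2+O(\delta)}$ remains.

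Since $\bar\rho<5/2+\bar\alpha\le9/2$, we can fix $\delta$ so small that every burst contributes at most $m^{-cr}$. Every costly piece contributes at most $m^{-c}$. Fix $\beta$ so large that every ordinary piece other than $I_N$ contributes at most $1/2$, including its share of $C^N$. The sum over the words containing a burst or a costly piece is then at most
\[
Ce^{2\beta K}\sum_{k\ge1}\big\{(1/2+Cm^{-c})^k-2^{-k}\big\}=O(m^{-c}).
\]

\emph{Step 3: paths whose pieces are all ordinary.} For such a path, $\tilde\Phi=\Phi_{[1,M]}$. By \eqref{ord},
\[
E_\varepsilon[e^{\tilde\Phi}\chi(U,\bar Y)]\le\exp(CNm^{-\delta})\,E^h\chi(U,\bar Y),
\]
where under $E^h$ the law of $\varepsilon_i$ is exponentially tilted with parameter $h_i/\tau$. The tilted variables are independent, with means $h_i(1+O(\zeta))$, variances $1+O(\zeta)$ and bounded third absolute moments. Also, $\zeta m^{-1/2}\sum|h_i|\le C\zeta(Nm^\delta)^{1/2}$. By the Berry--Esseen bound for Lipschitz functions,
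\[
E^h\chi(U,\bar Y)=E_\xi\,\chi\big(U,\overline{X^*+h}+\xi\big)+O(Nm^{-\delta}),
\]
and $\overline{X^*+h}+\xi=\bar Y'$. The first bound in Step 2 gives $P(N>k)\le e^{2\beta K}(C/\beta)^k$, so $N$ has uniformly bounded exponential moments. Averaging over $(h_0,X,X^*)$ completes the proof.
\end{proof}

\subsection{The likelihood away from the true parameter}\label{app:sep}

\begin{lem}\label{lem:sep}
For every $\epsilon>0$ there are $s,c,z_\epsilon>0$ and $n_0$ such that
\[
\log\|L_\eta\|_s\le-\big(\tfrac12\sqrt{\theta^*}+c\big)\sqrt n
\]
whenever $n\ge n_0$, $z\le z_\epsilon$, $|\tau-1|\le\zeta$ and $|\theta-\theta^*|+zm\Psi(m)\ge\epsilon$. The constants do not depend on $\theta^*\in\Theta$ or on $\lambda^*\le\log n$.
\end{lem}

\begin{proof}
The quantity $\|L_\eta\|_s$ is nondecreasing in $s$. Arguing by contradiction, it therefore suffices to take a sequence of admissible parameters with $n\to\infty$ and $z\to0$, and to find a subsequence along which the bound holds for some fixed $s$ and $c$. Pass to a subsequence along which $m/\sqrt n\to t$, $zm\Psi(m)\to\omega$, and $\theta$ and $\theta^*$ converge. We keep the same letters for the last two limits. Then $|\theta-\theta^*|+\omega>0$. By the maximality of $m$, either $t=1$ or $\omega=1$. We shall apply Lemma \ref{lem:block} with $K$ even and $\chi=\chi_1\chi_2$.

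\emph{The factor $\chi_1$ separates the true process from the working one.} For $1\le j\le K/2$, put
\[
\Xi_j=m^{-1/2}\sum_{(2j-1)m<i\le2jm}(Y_i-Y_{i-m}).
\]
This is a linear function of $\bar Y$. Let $\Xi_j'$ be the same function of $\bar Y'$. The $\Xi_j'$ are i.i.d.\ and do not involve $h_0$. Apart from the noise, $\Xi'_j$ weights the increments of $X$ by $\sqrt m$ times the tent function $w(x)=\min(x,2-x)$ on $[0,2]$. Regular variation and dominated convergence give, for $u>0$,
\[
E\cos(u\Xi_j')\to e^{-u^2-\theta t^2u^2/3-\omega c_\alpha u^\alpha},\qquad E\cos(u\Xi_j)\to e^{-u^2-\theta^*t^2u^2/3},
\]
where $c_\alpha=\int_0^2(w^2/2)^{\alpha/2}\,dx>0$. Suppose that the two limits agreed at both $u=1$ and $u=2$. Since $\alpha\ne2$, we would have $\omega=0$ and $(\theta-\theta^*)t^2=0$, which is impossible.

Hence there is a bounded Lipschitz function $f$ with $\lim Ef(\Xi_j)=0$ and $\lim Ef(\Xi_j')<0$. Multiplying $f$ by a small positive constant, we can also ensure that $\limsup Ee^{f(\Xi_j')}\le e^{-4c_0}$, for some $c_0>0$ not depending on $K$ or $k_0$. Fix an even $K\ge4/c_0$, and put $\chi_1(\bar Y)=\exp\sum_jf(\Xi_j)$. Then
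\[
E\log\chi_1(\bar Y)\to0,\qquad E\chi_1(\bar Y')\le e^{-2c_0K}+o(1).
\]

\emph{The factor $\chi_2$ accounts for the cost of tracking $W^*$.} The pair $(U,\bar Y)$ converges in law to $(U_\infty,U_\infty+\xi)$. Here $U_\infty$ consists of the integrals of $t\sqrt{\theta^*}\,W$ over the $Kk_0$ equal subintervals of $[0,K]$. The covariance operator of $W$ on $[0,K]$ has eigenvalues $K^2/((k-\frac12)^2\pi^2)$. As $k_0\to\infty$, the mutual information between $U_\infty$ and $U_\infty+\xi$ therefore tends to
\[
\frac12\sum_{k\ge1}\log\Big(1+\frac{t^2\theta^*K^2}{(k-\frac12)^2\pi^2}\Big)=\frac12\log\cosh\big(tK\sqrt{\theta^*}\big).
\]
Fix $k_0$ so that it exceeds $tK\sqrt{\theta^*}/2-1$.

Let $\iota(u,y)$ be the density of $u+\xi$ at $y$, divided by the density of $U_\infty+\xi$ at $y$. Then $E\iota(U_\infty,y)=1$ for every $y$, and $E\log\iota(U_\infty,U_\infty+\xi)$ is the mutual information. Put $\chi_2=1+\psi\iota$, where $0\le\psi\le1$ is smooth, compactly supported, and equal to one on a large enough ball. By monotone convergence in $\psi$, followed by weak convergence,
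\[
\liminf E\log\chi_2(U,\bar Y)\ge tK\sqrt{\theta^*}/2-2,\qquad\sup_yE\chi_2(U,y)\le2+o(1).
\]

\emph{Conclusion.} The function $\chi$ is Lipschitz, and $\log\chi$ is bounded. Since $U$ and $\bar Y'$ are independent, Lemma \ref{lem:block} gives $E[\tilde L\chi]\le2e^{-2c_0K}+o(1)$. Put $s'=1-s-s\bar\rho$. By H\"older's inequality,
\[
EL^s\le\big(E[\tilde L\chi]\big)^s\big(Ee^{\mathcal E/\bar\rho}\big)^{s\bar\rho}\big(E\chi^{-s/s'}\big)^{s'}.
\]
The last factor is at most $\exp(-sE\log\chi+Cs^2)$. For a small fixed $s$, we obtain
\[
\limsup\log\|L\|_s\le4-2c_0K-tK\sqrt{\theta^*}/2\le-K\big(t\sqrt{\theta^*}/2+c_0\big),
\]
uniformly in the law of $h_0$. Use \eqref{prod} with blocks of length $Km$, except for a last block of length at most $2Km$. There are $(1+o(1))n/(Km)$ blocks. Since $m/\sqrt n\to t$ and $n/m\ge\sqrt n$, the claimed bound holds eventually with $c=c_0/2$.
\end{proof}

\subsection{The likelihood at the true parameter}

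\begin{lem}\label{lem:evid}
For fixed $\eta^*=(\theta^*,1,\lambda^*)$, we have $\log L_{\eta^*}\ge-\frac12\sqrt{\theta^*n}-o_P(\sqrt n)$.
\end{lem}

\begin{proof}
Let $w$ be the vector of increments of the true jump process. Then $Z^c=Z-w$ has covariance $\Sigma=A+(\theta^*/n)I$. The eigenvalues of $A$ are $4\sin^2(j\pi/(2n+2))$, which gives
\[
\log\det\Sigma=\sqrt{\theta^*n}+O(\log n),\qquad\tr\Sigma^{-1}=O(n^{3/2}).
\]
In terms of the standardized Brownian increments and the noise variables, $Z^{c\prime}\Sigma^{-1}Z^c$ and $\sum\varepsilon_i^2$ are the quadratic forms of two orthogonal projections. Their ranks are $n$ and $n+1$, and their squared Hilbert--Schmidt distance is $1+2(\theta^*/n)\tr\Sigma^{-1}=O(\sqrt n)$. So the two forms differ by $O_P(n^{1/4})$, and
\[
\log\phi(Z^c;\Sigma)-\log g_n(1)=-\tfrac12\sqrt{\theta^*n}+o_P(\sqrt n).
\]

It remains to account for the jumps. Put $u=n^{-1/4}$ and $\Psi_n=\Psi(\sqrt n)$, so that $E\min(1,w_k^2/u^2)\le C\Psi_n/n$. Round each $w_k$ to the nearest multiple of $u$. The rounded vector has $O_P(\Psi_n)$ nonzero entries, and its largest entry is $O_P(1)$. Counting the possible values, we see that the probability $P_w$ of the realized rounded vector satisfies $-\log P_w=O_P(\Psi_n\log n)$.

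Let $w'$ be a conditionally independent copy of $w$ given the rounded vector, and put $e=w-w'$. By Jensen's inequality,
\[
\log p_{\eta^*}(Z)\ge\log P_w+\log\phi(Z^c;\Sigma)-E_{w'}\big[e'\Sigma^{-1}Z^c+\tfrac12e'\Sigma^{-1}e\big].
\]
The $e_k$ are i.i.d., symmetric and independent of $Z^c$, with $Ee_k^2\le Cu^2\Psi_n/n$. Hence $E(e'\Sigma^{-1}Z^c)^2=E\,e'\Sigma^{-1}e\le C\Psi_n$. Since $\alpha<2$, we have $\Psi_n\log n=o(\sqrt n)$.
\end{proof}

\subsection{Completion of the proof}

The box $\eta^*+[0,1/n]^3$ has prior mass at least $n^{-C}$. By Lemmas \ref{lem:grid} and \ref{lem:evid},
\begin{equation}\label{den}
\int p_\eta(Z)\,\Pi(d\eta)\ge g_n(1)\exp\big(-\tfrac12\sqrt{\theta^*n}-o_P(\sqrt n)\big).
\end{equation}
Since $\sum\varepsilon_i^2=n+O_P(\sqrt n)$, there is $c_2>0$ such that, uniformly in $\tau$,
\[
g_n(\tau)\le g_n(1)\exp\big(O_P(1)-c_2n(\tau-1)^2\big).
\]
Choose $z_0\le z_{1/4}$ so small that, for $z\le z_0$ and large $n$, Lemma \ref{lem:crude} applies and $m^{-c_1}\le c_2\zeta^2/2$. This choice does not depend on $\theta^*$ or $\lambda^*$.

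Fix $\epsilon>0$. We claim that there are $s,c>0$ such that, for large $n$,
\begin{equation}\label{all}
\log\|L_\eta\|_s-c_2n(\tau-1)^2\le-\big(\tfrac12\sqrt{\theta^*}+c\big)\sqrt n\quad\text{if }z\le z_0\text{ and }|\theta-\theta^*|\ge\epsilon.
\end{equation}
If $|\tau-1|>\zeta$, Lemma \ref{lem:crude} bounds the left side by $-c_2n\zeta^2/2\le-c_2n^{1-2\delta}/2$. If $|\tau-1|\le\zeta$ and $z\le z_\epsilon$, Lemma \ref{lem:sep} applies. If $z_\epsilon<z\le z_0$, then $m<\lfloor\sqrt n\rfloor$ for large $n$. The maximality of $m$ and the concavity of $\Psi$ then give $zm\Psi(m)\ge1/4$, so Lemma \ref{lem:sep} applies with $1/4$ in place of $\epsilon$. This proves \eqref{all}.

Apply Markov's inequality at the $O(n^4)$ points of a grid of mesh at most $1/n$ in this parameter region, and then Lemma \ref{lem:grid}. W.h.p., throughout the region,
\[
p_\eta(Z)\le g_n(1)\exp\big(-(\tfrac12\sqrt{\theta^*}+c/2)\sqrt n\big).
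\]
Together with \eqref{den}, this proves case (b). In case (a), the set $\{\lambda>z_0n\}$ remains. W.h.p., $p_\eta(Z)\le(2\pi\tau)^{-n/2}\le e^{C_0n}g_n(1)$ for all $\eta$, where $C_0$ depends only on the range of $\tau$. The prior mass of this set is $O(e^{-bz_0n/2})$. Its posterior mass is therefore exponentially small in $n$ if $b\ge b_0:=2(C_0+1)/z_0$.\qed

\section{Proof of Proposition \ref{prop:mis}}

Put $\Sigma_\theta=A+(\theta/n)I$ and $H=n^{1/2-k}\Sigma_\theta^{-k}$, where $k\in\{2,3\}$. We claim that, in probability,
\begin{equation}\label{qf}
Z'HZ\to\int_0^\infty\frac{\theta^\dagger+\pi^2u^2}{(\theta+\pi^2u^2)^k}\,du.
\end{equation}
We use the sine basis that diagonalizes $A$ \cite{GJ}. For fixed $\theta'\ge0$, Riemann sums show that $\tr(H\Sigma_{\theta'})$ converges to the integral in \eqref{qf}, with $\theta'$ in place of $\theta^\dagger$. Also $\|H\|=O(\sqrt n)$, $\|H\Sigma_{\theta'}\|=O(n^{-1/2})$ and $\max_iH_{ii}=O(1)$. By the Riemann--Lebesgue lemma, $H_{ii}\to\int_0^\infty(\theta+\pi^2u^2)^{-k}du$ when $i/n$ tends to a point of $(0,1)$, and $H_{ij}\to0$ when $i/n$ and $j/n$ tend to different such points.

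Remove from $X^*$ its finitely many jumps larger than $\epsilon$ in absolute value. The remaining vector of noisy increments has mean $O(1/n)$ in each coordinate. Its covariance is $\Sigma_{\theta'}$, where $\theta'$ tends to the Gaussian variance of $X^*$ as $\epsilon\to0$. Its quadratic form has mean $\tr(H\Sigma_{\theta'})+o(1)$ and variance at most $C\epsilon^2+o(1)$. The removed jumps contribute their squares times the limit of $H_{ii}$. The cross terms vanish because $(H\Sigma_{\theta'}H)_{ii}=O(n^{-1/2})$. Letting $\epsilon\to0$ proves \eqref{qf}.

Both sides of \eqref{qf} are monotone and continuous in $\theta$, so the convergence is locally uniform. Since $\hat\tau\to1$ and $\hat\tau A+(\theta/n)I=\hat\tau\Sigma_{\theta/\hat\tau}$, it follows that
\[
n^{-1/2}\tilde l_n'(\theta)\to\frac{\theta^\dagger-\theta}{8\theta^{3/2}},\qquad n^{-1/2}\tilde l_n''(\theta)\to\frac{d}{d\theta}\,\frac{\theta^\dagger-\theta}{8\theta^{3/2}},
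\]
uniformly on $\Theta$, in probability. Along subsequences we may assume that these limits, and that of $\kappa_n$, hold almost surely. If $\theta^\dagger$ is interior, then $\tilde\theta_n\to\theta^\dagger$, and
\[
\tilde l_n(\tilde\theta_n+n^{-1/4}x)-\tilde l_n(\tilde\theta_n)\to-\frac{x^2}{16\theta^{\dagger3/2}}.
\]
For large $n$, the left side is at most $-cx^2$ wherever it is defined, with a random $c>0$. Dominated convergence and Scheff\'e's lemma complete the proof.\qed

\end{document}
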